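# Code length limits for constant modulus transmit waveform design: a π/4 efficiency threshold

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transmit waveform design; Dual-function radar-communication system; Constant modulus; Code length; Gaussian scale mixture

## Abstract

We study how many snapshots a constant modulus waveform needs in order to match a transmit beampattern on a half-wavelength uniform linear array with $M$ antennas. The desired pattern allocates power among the $M$ orthogonal directions, and efficiency is the fraction of power delivered as requested. Any fixed efficiency below $\pi/4$ is attainable for every allocation with a code length independent of $M$. For any fixed efficiency strictly between $\pi/4$ and $1$, the worst-case code length is $M/(\log M)^{\Theta(1)}$ as $M\to\infty$. We also bound the global optimum of the radar-communication formulation of Zhao, Zhou and Shi, for grids uniform in the sine of the angle and a fixed number of users in orthogonal directions. For suitable patterns, its value tends to zero with $M$ snapshots. With $M/(\log M)^{\omega(1)}$ snapshots, it is asymptotically at least the matching loss of an omnidirectional pattern. Both lower bounds follow from a limit theorem for trigonometric polynomials with nearly full spectrum, which holds for all choices of small coefficients simultaneously.

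## 1. Introduction

Dual-function radar-communication (DFRC) systems use one antenna array to illuminate targets and to serve users. In the radar-centric approach, the array synthesizes a desired beampattern, and the data are carried by the power levels in a few user directions. The waveform has constant modulus so that the amplifiers can run at saturation.

Zhao, Zhou and Shi [1] express these requirements as a penalized beampattern matching problem. They attack it by combining gradient and Amsgrad steps, at a cost per iteration proportional to the code length $N$. Their experiments take $N=2M$, where $M$ is the number of antennas. A shorter code would reduce the cost and raise the symbol rate, since each code carries one symbol per user. Without the modulus constraint, $N=1$ realizes every beampattern of the array, by the Fejér–Riesz theorem.

In this paper, we ask how far $N$ can be reduced when the constraint is kept. Our lower bounds concern global optima, so they apply to every synthesis algorithm.

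### 1.1. Related works

**Waveform Synthesis.** Beampattern matching is usually carried out either by designing a covariance matrix and then fitting a waveform [2,3], or by optimizing the waveform directly [1,4]. These methods take the code length as an input. Attiah and Yu [5] bound the number of linear beamformers needed for sensing and communication, in a model without a modulus constraint. We know of no earlier result giving the growth in $M$ of the constant modulus code length needed for a fixed accuracy.

**Phase-Only Efficiency.** The factor $\pi/4$ is classical for hard-limited Gaussian signals [6,7], and Gaussian variables are mapped to constant envelope radar waveforms in [8]. This describes one particular design, and optimized phases often do much better. The closest converse is Wyrowski's bound for diffractive elements [9], applied to multiple beams in [10]. It bounds efficiency by the squared ratio of the $L^1$ and $L^2$ norms of the desired aperture field, maximized over the free beam phases. We use the same inequality. The difficulty is to control that maximum when the designer also chooses which beams each snapshot serves, and with what amplitudes.

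**Thin Spectra.** Lacunary trigonometric sums have Gaussian limits [11], and Gaussian mixtures occur in the Erdős–Fortet example [12]. Such arguments rely on a scarcity of additive relations among the frequencies. Modulo $M$, relations $k_1-k_2=k_3-k_4$ are unavoidable beyond about $\sqrt M$ frequencies. For much larger frequency sets, Bourgain [13] and Talagrand [14] prove norm comparisons that bound the $L^1/L^2$ ratio from below. We need a bound from above, with the exact Gaussian constant.

### 1.2. Contribution

We prove three results for the half-wavelength uniform linear array.

(1) We locate a threshold for matching arbitrary power allocations on the orthogonal directions. Fixed efficiencies below $\pi/4$ need a bounded code length. For fixed efficiencies in $(\pi/4,1)$ and large $M$, the worst-case length lies between $M/(\log M)^{A}$ and $M/(\log M)^{c}$, where $A,c>0$ depend on the efficiency (Corollary 7).

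(2) We show that the code length in the formulation of [1] cannot, in the worst case, be reduced by more than a polylogarithmic factor. Under the grid and user assumptions of Section 2, we construct patterns whose optimal value is $o(1)$ for $N\ge M$ and at least $1-o(1)$ after any larger reduction (Theorem 8).

(3) For any density $\alpha\ge M^{-1/5}$ that decays faster than every power of $1/\log M$, we obtain sets of at least $\alpha M/2$ frequencies with a uniform limit law. If a polynomial on such a set has energy at most one and coefficients at most $\alpha$, then its real part is asymptotically a Gaussian scale mixture (Theorem 5).

### 1.3. Notation

We write $j=\sqrt{-1}$, $\Lambda=\log M$ and $\chi_k(m)=\exp(j2\pi km/M)$ for $k,m\in\mathbb Z_M$. For a function $h$ on $\mathbb Z_M$, we put
$$\langle h\rangle=\frac1M\sum_m h(m),\qquad \|h\|=\langle|h|^2\rangle^{1/2},\qquad \hat h(k)=\langle h\bar\chi_k\rangle .$$
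The *law* of $h$ is the distribution of $h(m)$ for uniform $m$. The Euclidean norm is $\|\cdot\|_2$, and $G$ is a real standard Gaussian variable. The map $\operatorname{clip}_B$ sends a real number to the nearest point of $[-B,B]$.

Limits are taken as $M\to\infty$, possibly along a subsequence. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(\Lambda^{-b})$ for every fixed $b$.

## 2. Problem statement

The steering vector is $\mathbf a(\theta)=[\exp(j\pi m\sin\theta)]_{m=0}^{M-1}$. A waveform $\mathbf X\in\mathbb C^{M\times N}$ has beampattern $P_{\mathbf X}(\theta)=\|\mathbf a^H(\theta)\mathbf X\|_2^2$. The formulation of [1] is
$$\underset{q,\mathbf X}{\text{minimize}}\quad f_{\rm BM}(q,\mathbf X)+\tau f_{\rm CP}(\mathbf X)\qquad\text{subject to}\quad |\mathbf X_{mn}|=\frac1{\sqrt{MN}}, \tag{1}$$
where
$$f_{\rm BM}=\frac1I\sum_{i=1}^I\big(qP_d(\theta_i)-P_{\mathbf X}(\theta_i)\big)^2,\qquad f_{\rm CP}=\frac1L\sum_{l=1}^L\big(\log P_{\mathbf X}(\theta^{\rm u}_l)-\log\Delta_l\big)^2 .$$
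Here $P_d$ is the desired pattern, $q$ is its amplitude, and $\Delta_l>0$ is the power level requested in the user direction $\theta_l^{\rm u}$. We call $\mathbf X$ *feasible* if it satisfies the constraint in (1).

The *orthogonal directions* $\bar\theta_k$, $k\in\mathbb Z_M$, are defined by $\sin\bar\theta_k\equiv2k/M\pmod 2$. We make the following assumptions on (1).

- The grid satisfies $\sin\theta_i\equiv 2i/I\pmod2$, where $I$ is any positive multiple of $M$.
- The users occupy distinct orthogonal directions.
- The parameters $L$, $\tau>0$ and $\Delta_l$ do not depend on $M$.

A *power allocation* is a probability vector $\mu$ on $\mathbb Z_M$. Its desired pattern is
$$P_\mu(\theta)=\frac1M\sum_k\mu(k)\,|\mathbf a^H(\theta)\mathbf a(\bar\theta_k)|^2 .$$
Thus $P_\mu(\bar\theta_k)=M\mu(k)$. If $\mu$ is uniform on a set, this is a scaled binary pattern on the orthogonal directions. The *efficiency* of $\mathbf X$ is
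$$\eta(\mathbf X,\mu)=\sum_k\min\{P_{\mathbf X}(\bar\theta_k)/M,\ \mu(k)\}.$$
Let $N^\star(M,\eta)$ be the least $N$ such that every allocation is matched with efficiency at least $\eta$ by some feasible $M\times N$ waveform.

## 3. Short code design

### 3.1. Reformulation in the Fourier domain

Regard the columns of $\sqrt{MN}\,\mathbf X$ as functions $x_1,\dots,x_N$ on $\mathbb Z_M$, called snapshots. Feasibility means $|x_n|\equiv1$. The delivered allocation is
$$\mu_{\mathbf X}(k):=\frac{P_{\mathbf X}(\bar\theta_k)}M=\frac1N\sum_{n=1}^N|\hat x_n(k)|^2 .$$
It is a probability vector by Parseval's identity, and $1-\eta(\mathbf X,\mu)$ is its total variation distance from $\mu$.

**Remark 1.** The snapshot $\chi_k$ sends all its power to the direction $\bar\theta_k$. Using it $\lfloor N\mu(k)\rfloor$ times gives efficiency at least $1-M/N$. Our lower bound shows that, above efficiency $\pi/4$, this beam scanning is worst-case optimal up to a polylogarithmic factor.

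### 3.2. Preliminaries: Hard limiting

The following baseline is a finite-sample form of the classical limiter calculation [6,7].

**Theorem 2.** *For all $M$, $N$ and $\mu$, some feasible $\mathbf X$ satisfies*
$$\eta(\mathbf X,\mu)\ge\frac\pi4-5\sqrt{\frac{1+\log N}N}.$$

**Proof.** See Appendix A. □

### 3.3. Multibeam snapshots

To improve on scanning at high efficiency, we need snapshots that serve many directions and leak little power. Every sufficiently dense set of directions supports such a snapshot.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there is $c_0\in(0,1]$ such that the following holds for large $M$. If $S\subset\mathbb Z_M$ and $|S|\ge M/\Lambda$, then some $x$ with $|x|\equiv1$ satisfies*
$$\sum_{k\in S}\min\{|\hat x(k)|^2,\Lambda^{-c_0}\}\ge1-\varepsilon .$$

**Proof.** See Appendix B. □

**Theorem 4.** *For every $\eta\in(0,1)$ there is $c>0$ such that, for large $M$ and all $N\ge M/\Lambda^c$, every allocation is matched with efficiency at least $\eta$ by a feasible $M\times N$ waveform.*

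**Proof.** Apply Lemma 3 with $\varepsilon=1-\eta$, and put $\lambda=\Lambda^{-c_0}$ and $c=c_0/2$. Start with deficits $d_k=\mu(k)$. Choose each snapshot by the first rule that applies.

1. If $S=\{k:d_k\ge\lambda/N\}$ has at least $M/\Lambda$ elements, use the snapshot $x$ from Lemma 3. Decrease $d_k$ by $\min\{|\hat x(k)|^2,\lambda\}/N$ for each $k\in S$.
2. If some $d_k\ge1/N$, use $\chi_k$ and decrease $d_k$ by $1/N$.
3. Otherwise stop, and fill the remaining snapshots arbitrarily.

The deficits stay nonnegative, and $\mu(k)-d_k\le\mu_{\mathbf X}(k)$ at the end. Hence $\eta(\mathbf X,\mu)\ge1-\sum_kd_k$. If rule 3 is never reached, each of the $N$ steps removes at least $(1-\varepsilon)/N$ from the total deficit. If it is reached, then $\sum_kd_k\le M\lambda/N+M/(\Lambda N)\le\varepsilon$ for large $M$. □

## 4. Lower bound analysis

### 4.1. Gaussian mixture limit

For $S\subset\mathbb Z_M$ and $\alpha>0$, define
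$$\mathcal F(S,\alpha)=\Big\{\sum_{k\in S}c_k\chi_k:\ \sum_k|c_k|^2\le1,\ \max_k|c_k|\le\alpha\Big\}.$$

**Theorem 5.** *Let $\alpha=\alpha_M\ge M^{-1/5}$ be negligible. For large $M$ there are sets $S_M\subset\mathbb Z_M$ with $|S_M|\ge\alpha M/2$ and the following property. For every choice of $F_M\in\mathcal F(S_M,\alpha)$, each weak limit point of the laws of $\operatorname{Re}F_M$ is the law of $\sqrt V\,G$, for some random variable $V\ge0$ independent of $G$.*

**Proof.** See Appendix C. □

The sets are drawn at random, and the coefficients may then be chosen with full knowledge of the set.

### 4.2. Efficiency threshold

**Theorem 6.** *Suppose that $N/M$ is negligible. Then there are allocations $\mu$, each uniform on a subset of $\mathbb Z_M$, for which every feasible $M\times N$ waveform satisfies $\eta(\mathbf X,\mu)\le\pi/4+o(1)$.*

**Proof.** Take $\alpha=(N/M)^{1/5}$ and $S=S_M$ from Theorem 5. Let $\mu$ be uniform on $S$. We claim that, uniformly over $F\in\mathcal F(S,\alpha)$,
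$$\langle|\operatorname{Re}F|\rangle\le\sqrt{2/\pi}\,\|\operatorname{Re}F\|+o(1). \tag{2}$$
Otherwise some sequence violates (2) by a fixed amount, and we may assume that its laws converge to that of $\sqrt VG$. The second moments are bounded, so the left side tends to $\sqrt{2/\pi}\,\mathbb E\sqrt V$. But $(\mathbb E\sqrt V)^2\le\mathbb EV\le\liminf\|\operatorname{Re}F\|^2$, a contradiction.

Apply (2) to $e^{j\vartheta}F$ and average over $\vartheta$. The average of $|\operatorname{Re}(e^{j\vartheta}z)|$ is $2|z|/\pi$, and the average of its square is $|z|^2/2$. Therefore
$$\langle|F|\rangle\le\tfrac{\sqrt\pi}2\|F\|+o(1). \tag{3}$$

Given a feasible $\mathbf X$, let
$$W=\{k:\ |\hat x_n(k)|>\alpha\text{ for some }n\}. \tag{4}$$
Parseval's identity gives $|W|\le N/\alpha^2\le\alpha^3M$. The function $F_n=\sum_{k\in S\setminus W}\hat x_n(k)\chi_k$ lies in $\mathcal F(S,\alpha)$. As in [9], $\|F_n\|^2=\langle x_n\bar F_n\rangle\le\langle|F_n|\rangle$. By (3), $\|F_n\|^2\le\pi/4+o(1)$. Consequently
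$$\eta(\mathbf X,\mu)\le\frac{|W|}{|S|}+\frac1N\sum_n\|F_n\|^2\le\frac\pi4+o(1).\qquad\square$$

**Corollary 7.** *If $0<\eta<\pi/4$, then $N^\star(M,\eta)$ is bounded in $M$. If $\pi/4<\eta<1$, there are constants $A,c>0$, depending on $\eta$, such that for all large $M$,*
$$\frac M{(\log M)^A}\le N^\star(M,\eta)\le\frac M{(\log M)^c}.$$

**Proof.** The upper bounds follow from Theorems 2 and 4, after decreasing $c$ to absorb rounding. If no $A$ works, there are $M_1<M_2<\cdots$ with $N^\star(M_i,\eta)<M_i/(\log M_i)^i$. Along this sequence $N^\star/M$ is negligible, which contradicts Theorem 6. □

### 4.3. Optimal value of the DFRC problem

An omnidirectional pattern $P_{\mathbf X}\equiv1$ has $f_{\rm BM}=1$ at $q=0$. The next theorem gives instances on which short codes cannot improve on this value asymptotically.

**Theorem 8.** *Adopt the assumptions of Section 2, and let $N_0=N_0(M)\ge1$ with $N_0/M$ negligible. There are allocations $\mu$, each uniform on a set containing no user direction, such that the following hold for $P_d=P_\mu$.*

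*(a) If $N\le N_0$, the optimal value of (1) is at least $1-o(1)$. Moreover, $q\to0$ along every sequence of feasible points with bounded objective.*

*(b) If $N\ge M$, the optimal value of (1) is $o(1)$.*

**Proof.** See Appendix D. □

## 5. Conclusion

We have shown that the worst-case constant modulus code length jumps from a constant to $M/(\log M)^{\Theta(1)}$ when the required efficiency crosses $\pi/4$. In the formulation of [1], under the assumptions of Section 2, a code length of order $M$ is necessary in the worst case, up to a polylogarithmic factor.

The lower bounds are asymptotic and use patterns with many narrow beams. They give no numerical bound for the 32-antenna sector patterns simulated in [1]. The exact logarithmic exponent and the case $\eta=\pi/4$ remain open.

## Appendix A. Proof of Theorem 2

Let $\gamma_{nk}$ be independent $\mathcal{CN}(0,1)$ variables. Put
$$F_n=\sum_k\sqrt{\mu(k)}\,\gamma_{nk}\chi_k,\qquad x_n=F_n/|F_n|,\qquad \rho=\sqrt\pi/2 .$$
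Each $F_n(m)$ is $\mathcal{CN}(0,1)$, so $\mathbb E|F_n(m)|=\rho$. Conditioning $\gamma_{nk}$ on $F_n(m)$ gives $\mathbb E[x_n(m)\bar\gamma_{nk}]=\rho\sqrt{\mu(k)}\chi_k(m)$. Hence $d_{nk}=\hat x_n(k)-\rho\sqrt{\mu(k)}\gamma_{nk}$ satisfies
$$\mathbb E[d_{nk}\bar\gamma_{nk}]=0,\qquad \sum_k\mathbb E|d_{nk}|^2=\mathbb E\|x_n-\rho F_n\|^2=1-\rho^2 .$$
Expanding $|\hat x_n(k)|^2$ and dropping $|d_{nk}|^2$ yields $\mu_{\mathbf X}(k)\ge\rho^2\mu(k)+Z_k$, where
$$Z_k=\frac{\rho^2\mu(k)}N\sum_n(|\gamma_{nk}|^2-1)+\frac{2\rho\sqrt{\mu(k)}}N\sum_n\operatorname{Re}(d_{nk}\bar\gamma_{nk}).$$

The first sum has expected modulus at most $\sqrt N$. For the second, we use symmetrization, Cauchy–Schwarz and $\mathbb E\max_n|\gamma_{nk}|^2\le1+\log N$. They bound its expected modulus by
$$2\,\mathbb E\Big(\sum_n|d_{nk}\gamma_{nk}|^2\Big)^{1/2}\le2\sqrt{(1+\log N)\,N\,\mathbb E|d_{1k}|^2}.$$
Another use of Cauchy–Schwarz gives $\mathbb E\sum_k|Z_k|\le5\sqrt{(1+\log N)/N}$. Since $\eta(\mathbf X,\mu)\ge\pi/4-\sum_k|Z_k|$, some outcome has the required efficiency. □

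## Appendix B. Proof of Lemma 3

We use the theorem of Kelley and Meka [15, Theorem 1.2]. For an absolute constant $C$ and $D\ge1$, a subset of $\{1,\dots,M\}$ of density at least $2^{-D}$ contains at least $2^{-CD^{12}}M^2$ triples $(x,y,z)$ with $x+y=2z$.

**Finding a configuration.** Identify $S$ with a subset of $\{1,\dots,M\}$. Fix a positive integer $R$ and put $s=\lfloor\Lambda^{15^{-R}}\rfloor$. We construct integer sets $A_i=\{0,\pm a_{i1},\dots,\pm a_{is}\}$, $1\le i\le R$, such that at each stage:

- the $(2s+1)^i$ formal sums in $A_1+\dots+A_i$ are distinct;
- the set $S_i=\{z:z+A_1+\dots+A_i\subset S\}$ has density at least $2^{-D_i}$, where $D_i=s^{14^i}$.

For large $M$ this holds at $i=0$, with $S_0=S$. Note that $D_R=o(\Lambda)$.

Suppose it holds at some $i<R$. For $z\in S_i$, let $r(z)$ count the $a\in\{1,\dots,M\}$ with $z\pm a\in S_i$. After removing the at most $M$ trivial triples, the cited theorem gives $\sum_zr(z)\ge\delta M^2$, where $\delta=2^{-CD_i^{12}-2}$.

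Choose $a_{i+1,1},\dots,a_{i+1,s}$ independently and uniformly in $\{1,\dots,M\}$. By convexity,
$$\mathbb E\,\frac{|S_{i+1}|}M=\frac1M\sum_z\Big(\frac{r(z)}M\Big)^s\ge\delta^s .$$
A new coincidence between formal sums is a nontrivial linear equation in these integers. The probability of any coincidence is thus at most $(2s+1)^{2R}/M\le\delta^s/2$. Some choice therefore has no coincidence and gives density at least $\delta^s/2\ge2^{-D_{i+1}}$. This completes the induction. Fix $z\in S_R$.

**Building the snapshot.** We use a complex product of the kind that appears in [11]. Take independent uniform phases $\vartheta_{it}$, put $\beta=R^{-2/3}$, and define
$$U_i(m)=\sqrt{\frac2s}\sum_{t=1}^s\cos\Big(\vartheta_{it}+\frac{2\pi a_{it}m}M\Big),\qquad Q=\prod_{i=1}^R\frac{1+j\sqrt\beta\,U_i}{\sqrt{1+\beta}} .$$
For each $m$, the $U_i(m)$ are independent, with second moment $1$ and fourth moment at most $3$. Thus $\mathbb E|Q(m)|^2=1$ and $\mathbb E|Q(m)|^4\le e^{2R\beta^2}$. Since $(|Q|-1)^2\le(|Q|^2-1)^2$, we can fix phases with
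$$\big\||Q|-1\big\|^2\le\exp(2R^{-1/3})-1 .$$

Put $x=\chi_zQ/|Q|$, reading $0/0$ as $1$, and put $Q'=\chi_z\big(Q-(1+\beta)^{-R/2}\big)$. If $R$ is large in terms of $\varepsilon$, then $\|x-Q'\|\le\varepsilon/4$.

The elements of $z+A_1+\dots+A_R$ are distinct members of $S$. So $\hat Q'$ is supported on $S$ and $|\hat Q'|\le s^{-1/2}$. It follows that $\min\{|\hat x|,s^{-1/2}\}\ge|\hat Q'|-|\hat x-\hat Q'|$, and hence
$$\Big(\sum_{k\in S}\min\{|\hat x(k)|^2,1/s\}\Big)^{1/2}\ge\|Q'\|-\frac\varepsilon4\ge1-\frac\varepsilon2 .$$
The lemma follows with $c_0=16^{-R}$. □

## Appendix C. Proof of Theorem 5

We split a polynomial into dyadic coefficient classes and fit a covariance field with a short description to these classes. We then show by induction that all Wick products relative to this field have negligible Fourier coefficients. The induction compares each Wick product with a sparse random version, for which a union bound is available.

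### C.1. Reduction to moments

**Lemma 9.** *Fix an integer $R\ge2$, and let $\alpha$ be as in Theorem 5. For large $M$ there is a set $S$ with $|S|\ge\alpha M/2$ such that every $F\in\mathcal F(S,\alpha)$ admits real functions $g$ and $v\ge0$ with $\|\operatorname{Re}F-g\|\le1/R$, $\langle v\rangle\le2$ and*
$$\big|\big\langle\mathbb 1\{v\le w\}\,(g^r-v^{r/2}\,\mathbb EG^r)\big\rangle\big|\le1/R\qquad(r,w=1,\dots,R). \tag{5}$$

To deduce Theorem 5, let $R$ tend to infinity slowly with $M$, and take the resulting sets. Suppose that the laws of $\operatorname{Re}F_M$ converge along a subsequence. The laws of $g$ have the same limit. Pass to a further subsequence on which the law of $v$ converges, to that of $V$ say, and on which its restriction to $\{v\le w\}$ converges for every positive integer $w$.

By (5), the moments of $g$ on $\{v\le w\}$ converge to those of a Gaussian mixture with variances at most $w$. This finite measure is determined by its moments, so the restricted laws of $g$ converge weakly to it. The omitted mass is at most $2/w$. Thus, for bounded continuous $\psi$,
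$$\limsup\big|\langle\psi(g)\rangle-\mathbb E\psi(\sqrt VG)\big|\le4\sup|\psi|/w .$$
Letting $w\to\infty$ proves the theorem.

The rest of this appendix proves Lemma 9. Constants may depend on $R$, all estimates are uniform in $F$, and $M$ is large.

### C.2. An anticoncentration inequality

The next proof combines Bonami's induction with the replacement method of [16].

**Lemma 10.** *Let $Y$ be a real multilinear polynomial of degree at most $R$ in independent variables $\xi_a$ with $\mathbb E\xi_a=0$, $\mathbb E\xi_a^2=1$ and $\mathbb E\xi_a^4\le D$. Put $\kappa^2=\max_a\mathbb E(\partial_aY)^2$. Then, for every $\sigma>0$,*
$$\min\{(\mathbb EY)^2,\sigma^2\}\le C_R\,\mathbb E\min\{Y^2,\sigma^2\}+C_RD^{4R+2}\kappa^2 .$$

**Proof.** Write $Y=U+\xi_aU'$, where $U$ and $U'=\partial_aY$ do not involve $\xi_a$. We have $(\mathbb E\xi_a^3)^2\le D$, so $4|\mathbb E\xi_a^3|\,|UU'^3|\le2U^2U'^2+2DU'^4$. Hence
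$$\mathbb EY^4\le\mathbb EU^4+8\,\mathbb EU^2U'^2+3D\,\mathbb EU'^4\le\Big(\sqrt{\mathbb EU^4}+4D\sqrt{\mathbb EU'^4}\Big)^2 .$$
Induction on the number of variables gives
$$\sqrt{\mathbb EY^4}\le(4D)^{\deg Y}\,\mathbb EY^2. \tag{6}$$

Put $s^2=\mathbb EY^2$ and $\kappa_a^2=\mathbb E(\partial_aY)^2$, so that $\kappa_a\le s$ and $\sum_a\kappa_a^2\le Rs^2$. Replace the variables one at a time by independent uniform signs. This preserves $s$ and every $\kappa_a$. Replacing $\xi_a$ affects only the terms of $\mathbb EY^4$ that contain its third or fourth moment. By Hölder's inequality and (6), the change is at most $5D(4D)^{2R}s\kappa_a^3$. For signs, (6) holds with $D=1$. Therefore
$$\mathbb EY^4\le16^Rs^4+D's^3\kappa,\qquad D'=5RD(4D)^{2R}.$$

If $s\le D'\kappa$, the lemma follows from $|\mathbb EY|\le s$. Otherwise $\mathbb EY^4\le(16^R+1)s^4$. The Paley–Zygmund inequality then gives $\Pr(Y^2\ge s^2/2)\ge1/(4(16^R+1))$, which again proves the lemma. □

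### C.3. Test functions

The families in this subsection do not depend on $S$ or $F$. Put
$$J=\lceil\log_2M\rceil,\qquad \sigma_\ell=2^{1-\ell}\alpha\ \ (1\le\ell\le J),\qquad \zeta=\alpha^{1/4},\qquad B=\alpha^{-1/(4R)} .$$
Let $\Omega$ consist of the functions $\operatorname{Re}\chi_k$ and $\operatorname{Im}\chi_k$. Let $\mathcal K$ be the closed convex set of real positive semidefinite $J\times J$ matrices with entries at most $\Lambda^6$ in modulus. Let $\Phi$ consist of the functions
$$\phi(\Gamma)=\mathbb 1\{\mathbf 1^T\Gamma\mathbf 1\le w\}\cdot(\text{a monomial of degree at most }R\text{ in the entries of }\Gamma),$$
with $w\in\{1,\dots,R,\infty\}$. The degree of $\phi$ is that of its monomial. We have $|\Phi|\le\Lambda^{O(1)}$, and $|\phi|\le\Lambda^{6R}$ on $\mathcal K$.

**Covariance fields.** An *update* of a field $\Gamma:\mathbb Z_M\to\mathcal K$ is the pointwise operation
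$$\Gamma\leftarrow\Pi_{\mathcal K}\Big(\Gamma\pm\zeta\Lambda^{-12R}\,\omega\,\phi(\Gamma)\,\tfrac12(\mathbf e_\ell\mathbf e_{\ell'}^T+\mathbf e_{\ell'}\mathbf e_\ell^T)\Big), \tag{7}$$
where $\omega\in\Omega$, $\phi\in\Phi$, $\ell,\ell'\le J$, and $\Pi_{\mathcal K}$ is the projection in Frobenius norm. Let $\mathcal G$ be the set of fields reachable from $0$ in at most $\alpha^{-3/4}$ updates. Each update has at most $M^2$ options, so $\log|\mathcal G|\le1/\alpha$.

**Wick polynomials.** For $\boldsymbol\ell=(\ell_1,\dots,\ell_r)\in\{1,\dots,J\}^r$ and $\Gamma\in\mathcal K$, define
$$H_{\boldsymbol\ell}(y_1,\dots,y_r;\Gamma)=\mathbb E\prod_{i=1}^r(y_i+jZ_{\ell_i}),\qquad Z\sim\mathcal N(0,\Gamma).$$
This polynomial is real, is affine in each $y_i$, and is invariant under permutations of the pairs $(\ell_i,y_i)$. Differentiation and Gaussian integration by parts give
$$\partial_iH_{\boldsymbol\ell}=H_{\boldsymbol\ell\setminus i},\qquad H_{\boldsymbol\ell}=y_rH_{\boldsymbol\ell\setminus r}-\sum_{i<r}\Gamma_{\ell_i\ell_r}H_{\boldsymbol\ell\setminus\{i,r\}}, \tag{8}$$
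where the indicated positions are deleted. If $r\le R$ and all $|y_i|\le B$, then $H_{\boldsymbol\ell}$ and its first derivatives are at most $\Lambda^{O(1)}\alpha^{-1/4}$ in modulus.

**Sparse tests.** For $0\le d\le RM$, let $\mathcal H_d$ consist of the functions
$$h=\omega\,\phi(\Gamma)\,H_{\boldsymbol\ell}(\operatorname{clip}_Bu_1,\dots,\operatorname{clip}_Bu_r;\Gamma),\qquad u_i=\operatorname{Re}\sum_az_{ia}\chi_a .$$
Here $\omega\in\Omega$, $\phi\in\Phi$, $\Gamma\in\mathcal G$, and $\boldsymbol\ell$ has length $0\le r\le R$. The coefficients $z_{ia}$ lie in $M^{-2}(\mathbb Z+j\mathbb Z)$ and have modulus at most $1$, and at most $d$ of them are nonzero. Then
$$\log|\mathcal H_d|\le2/\alpha+6d\Lambda,\qquad \|h\|^2\le\Lambda^{O(1)}\alpha^{-1/2}. \tag{9}$$

### C.4. Choice of the frequency set

Draw $K=\lceil\alpha M\rceil$ independent uniform points $k_1,\dots,k_K$ of $\mathbb Z_M$, and let $S$ be the set of their values. Each of the following properties holds with probability $1-o(1)$. We fix an $S$ that has all three.

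**(P1)** $|S|\ge\alpha M/2$.

Indeed, the expected number of colliding pairs is at most $K^2/M=o(K)$.

**(P2)** If $F$ has spectrum in $S$ and $\|F\|\le1$, then $\|\operatorname{Re}F-\operatorname{clip}_{\Lambda^3}\operatorname{Re}F\|^2\le2\alpha$.

We use the restricted isometry property of random Fourier matrices [17], in the form of [18, Theorem 12.31]. If $K\ge Cs\Lambda^4$ for a suitable absolute constant $C$, then with probability $1-o(1)$ every $h$ supported on at most $s$ points satisfies
$$\sum_{i=1}^K|\hat h(k_i)|^2\le\frac{3K}{2M}\|h\|^2 .$$
Take $s=\lceil\alpha M/\Lambda^5\rceil$, and let $h$ be the restriction of $F$ to $s$ points where $|F|$ is largest. Then $\|h\|^2=\langle F\bar h\rangle\le\sqrt{2\alpha}\,\|h\|$, so $\|h\|^2\le2\alpha$. At all other points, $|F|^2\le2\alpha M/s\le\Lambda^6$. This proves (P2).

**(P3)** For all $\sigma\in\{\sigma_1,\dots,\sigma_J\}$, all $d$ and all $h\in\mathcal H_d$,
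$$\sum_{k\in S}\min\{|\hat h(k)|^2,\sigma^2\}\le6d\Lambda\sigma^2+\mathrm{negl}.$$

To see this, put $t(k)=\min\{|\hat h(k)|^2/\sigma^2,1\}$. Since $e^t\le1+2t$ on $[0,1]$, Parseval's identity gives
$$\mathbb E\exp\sum_it(k_i)\le\exp\big(2K\|h\|^2/(M\sigma^2)\big).$$
Except with probability $M^{-3}/|\mathcal H_d|$, the sum in (P3) is therefore at most
$$2(K/M)\|h\|^2+\sigma^2(\log|\mathcal H_d|+3\Lambda).$$
Now use (9) and $\sigma\le\alpha$, and take a union bound over $h$, $d$ and $\sigma$.

### C.5. Fitting a covariance field

Fix $F=\sum_kc_k\chi_k\in\mathcal F(S,\alpha)$, and define
$$T_\ell=\{k:\sigma_\ell/2<|c_k|\le\sigma_\ell\},\qquad f_\ell=\operatorname{Re}\sum_{k\in T_\ell}c_k\chi_k,\qquad g_\ell=\operatorname{clip}_{\Lambda^3}f_\ell .$$
Put $g=\sum_\ell g_\ell$ and $\mathbf g=(g_1,\dots,g_J)^T$. The coefficients outside all classes are at most $1/M$ in modulus. Together with (P2), this gives
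$$|T_\ell|\le4/\sigma_\ell^2,\qquad \|f_\ell-g_\ell\|\le\sqrt{2\alpha},\qquad \|\operatorname{Re}F-g\|=\mathrm{negl}. \tag{10}$$

We claim that some $\Gamma\in\mathcal G$ satisfies
$$\big|\big\langle\omega\,\phi(\Gamma)\,(g_\ell g_{\ell'}-\Gamma_{\ell\ell'})\big\rangle\big|\le\zeta\qquad\text{for all }\omega\in\Omega,\ \phi\in\Phi,\ \ell,\ell'\le J. \tag{11}$$
We use the potential argument from multicalibration [19]. Start at $\Gamma=0$. While (11) fails, apply (7) with a violating test and the sign of its violation.

The matrix $\mathbf g\mathbf g^T$ lies in $\mathcal K$ at every point, so projection does not increase the distance to it. Each update therefore decreases $\langle\|\mathbf g\mathbf g^T-\Gamma\|_F^2\rangle$ by at least $2\zeta^2\Lambda^{-12R}-\zeta^2\Lambda^{-12R}$. This potential starts at no more than $J^2\Lambda^{12}$. The process thus ends within $\Lambda^{O(1)}\alpha^{-1/2}\le\alpha^{-3/4}$ updates. Fix the final field $\Gamma$.

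### C.6. Wick products

Write $[h]=\max_k|\hat h(k)|$. For real $h$ and $\omega\in\Omega$, we have $[\omega h]\le[h]\le2\max_{\omega'\in\Omega}|\langle\omega'h\rangle|$. For $1\le r\le R$, let
$$E_r=\max\big[\phi(\Gamma)\,H_{\boldsymbol\ell}(g_{\ell_1},\dots,g_{\ell_r};\Gamma)\big],$$
where the maximum is over tuples $\boldsymbol\ell$ of length $r$ and over $\phi\in\Phi$ of degree at most $R-r$.

**Lemma 11.** *Each of $E_1,\dots,E_R$ is negligible.*

**Proof.** By (11), $E_2\le2\zeta$. We treat the cases $r=1$ and $r\ge3$ together, assuming in the latter that $E_{r-2}$ is negligible. When $r=1$, all sums over $i<r$ below are empty and nothing is random.

*Step 1: isolating the class with the smallest coefficients.* Fix $\omega$, $\phi$ and $\boldsymbol\ell$. By symmetry, assume that $\ell_r$ is the largest index. Put $\sigma=\sigma_{\ell_r}$ and $T=T_{\ell_r}$. For real functions $y_1,\dots,y_{r-1}$ on $\mathbb Z_M$, write
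$$\Psi(y)=\omega\,\phi(\Gamma)\,H_{\boldsymbol\ell\setminus r}(y_1,\dots,y_{r-1};\Gamma),\qquad y^0=(g_{\ell_1},\dots,g_{\ell_{r-1}}).$$
Then $\|\Psi(y^0)\|\le\Lambda^{C_1}$, where $C_1$ depends only on $R$. By (8),
$$[\partial_i\Psi(y^0)]\le E_{r-2}\qquad(i<r). \tag{12}$$
Multiply the recursion in (8) by $\omega\phi(\Gamma)$ and average. Each term of the sum over $i<r$ contributes at most $E_{r-2}$. In view of (10), it suffices to prove that $\langle f_{\ell_r}\Psi(y^0)\rangle$ is negligible.

*Step 2: sparsifying the other classes.* This step is a form of Maurey's empirical method, as used in [17,20]. Fix any $b\ge1$, and put $p=\Lambda^{-b}$ and $\rho=\sigma/p$. Note that $\rho$ is negligible. Until Step 5, negligible bounds may depend on $b$.

For $i<r$ and $a\in T_{\ell_i}$, define independent coefficients $z_{ia}$ as follows. If $|c_a|>\rho/2$, set $z_{ia}=c_a$. Otherwise put $p_a=|c_a|/\rho\in(p/2,1/2]$, and set $z_{ia}=c_a/p_a$ with probability $p_a$ and $z_{ia}=0$ with probability $1-p_a$. Different positions $i$ use independent samples even when their classes coincide.

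Let
$$u_i=\operatorname{Re}\sum_az_{ia}\chi_a,\qquad y_i=g_{\ell_i}+u_i-f_{\ell_i}.$$
Since $\Psi$ is affine in each position, $\mathbb E\Psi(y)=\Psi(y^0)$. The same holds for its derivatives.

Standardizing the Bernoulli variables gives
$$u_i-f_{\ell_i}=\sum_a\xi_{ia}\operatorname{Re}(\beta_a\chi_a),\qquad \beta_a=c_a\sqrt{(1-p_a)/p_a},$$
where the sum is over the randomized coefficients. The $\xi_{ia}$ are independent, with mean $0$, variance $1$ and fourth moment at most $4/p$. All coefficients involved satisfy $|c_a|>\sigma/2$, so
$$|\beta_a|\le\rho,\qquad \sum_a|\beta_a|^2\le\rho\sum_a|c_a|\le2/p. \tag{13}$$
Also $\Pr(z_{ia}\ne0)\le2|c_a|/\rho\le4p|c_a|^2/\sigma^2$. The total number $d$ of nonzero coefficients therefore satisfies $\mathbb Ed\le4Rp/\sigma^2$.

*Step 3: applying (P3).* The summands of $u_i(m)-f_{\ell_i}(m)$ are bounded by $\rho\le1$ and have total variance at most $2/p$. The number $B$ exceeds every fixed power of $\Lambda$. Bernstein's inequality thus shows that, except with the negligible probability $2RMe^{-B/2}$, we have $|u_i-f_{\ell_i}|\le B/2$ everywhere for all $i$. On this event $|y_i|\le B$.

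Round the real and imaginary parts of each $z_{ia}$ toward zero to multiples of $M^{-2}$, and call the resulting functions $\tilde u_i$. On the same event,
$$|y_i-\operatorname{clip}_B\tilde u_i|\le|y_i-\tilde u_i|\le|g_{\ell_i}-f_{\ell_i}|+2/M .$$
The function $h=\Psi(\operatorname{clip}_B\tilde u_1,\dots,\operatorname{clip}_B\tilde u_{r-1})$ belongs to $\mathcal H_d$. By (10) and the derivative bound following (8), $\|\Psi(y)-h\|\le\Lambda^{O(1)}\alpha^{1/4}$, which is negligible.

We apply (P3) and Parseval's identity on this event, and use $|T|\sigma^2\le4$ on its complement. This yields
$$\mathbb E\sum_{k\in T}\min\{|\widehat{\Psi(y)}(k)|^2,\sigma^2\}\le48Rp\Lambda+\mathrm{negl}. \tag{14}$$

*Step 4: bounding influences.* For $k\in T$, put
$$Y_k=\operatorname{Re}\Big(\frac{\bar c_k}{|c_k|}\widehat{\Psi(y)}(k)\Big),\qquad t_k=\mathbb EY_k .$$
Then $\langle f_{\ell_r}\Psi(y^0)\rangle=\sum_{k\in T}|c_k|t_k$. Each $Y_k$ is multilinear in the $\xi_{ia}$, with degree at most $R$. Write $\Psi_i=\partial_i\Psi(y)$ and $\Psi_{ii'}=\partial_i\partial_{i'}\Psi(y)$. By (13),
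$$\Big|\frac{\partial Y_k}{\partial\xi_{ia}}\Big|^2\le\frac{\rho^2}2\Big(|\hat\Psi_i(k-a)|^2+|\hat\Psi_i(k+a)|^2\Big). \tag{15}$$

For any frequency $k'$, the mean of $\hat\Psi_i(k')$ is negligible by (12). The variance of a multilinear polynomial is at most the sum of the mean squares of its partial derivatives. Hence
$$\operatorname{Var}\hat\Psi_i(k')\le\frac{\rho^2}2\sum_{i'\ne i}\sum_a\mathbb E\Big(|\hat\Psi_{ii'}(k'-a)|^2+|\hat\Psi_{ii'}(k'+a)|^2\Big)\le\rho^2\sum_{i'\ne i}\mathbb E\|\Psi_{ii'}\|^2 ,$$
where the last step is Parseval's identity.

At each point, the $y_i$ are independent and have second moments at most $\Lambda^6+2/p$. So $\mathbb E\|\Psi_{ii'}\|^2$ is at most a fixed power of $\Lambda$, and the variance above is negligible. By (15),
$$\max_{i,a}\mathbb E(\partial Y_k/\partial\xi_{ia})^2\le\rho^2\cdot\mathrm{negl}=\sigma^2\cdot\mathrm{negl}.$$

*Step 5: removing the randomness.* Apply Lemma 10 to each $Y_k$ with $D=4/p$. Sum over $T$, using (14) and $|T|\sigma^2\le4$, to get
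$$\Sigma:=\sum_{k\in T}\min\{t_k^2,\sigma^2\}\le C_Rp\Lambda+\mathrm{negl}.$$
By Cauchy–Schwarz, the indices with $|t_k|\le\sigma$ contribute at most $\sqrt\Sigma$ to $\sum_k|c_k||t_k|$. There are at most $\Sigma/\sigma^2$ other indices, so their coefficients satisfy $\sum|c_k|^2\le\Sigma$. Since $\sum_kt_k^2\le\|\Psi(y^0)\|^2$, they contribute at most $\Lambda^{C_1}\sqrt\Sigma$. Thus
$$|\langle f_{\ell_r}\Psi(y^0)\rangle|\le(1+\Lambda^{C_1})\big(C_R\Lambda^{1-b}+\mathrm{negl}\big)^{1/2}.$$
Neither the left side nor $C_1$ depends on $b$. As $b$ was arbitrary, the left side is negligible. □

### C.7. Proof of Lemma 9

Put $v=\mathbf 1^T\Gamma\mathbf 1\ge0$. Summing $H_{\boldsymbol\ell}(g_{\ell_1},\dots,g_{\ell_r};\Gamma)$ over all $J^r$ tuples gives
$$h_r:=\mathbb E\,(g+j\sqrt v\,G)^r .$$
In particular $h_2=g^2-v$, so $\langle v\rangle=\|g\|^2+\mathrm{negl}\le2$.

Let $G'$ be an independent copy of $G$. The variable $G'+jG$ is rotation invariant, so its positive integer powers have mean zero. Hence
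$$g^r=\mathbb E\,(g+j\sqrt vG+\sqrt vG')^r=\sum_{0\le2i\le r}\binom r{2i}(\mathbb EG^{2i})\,v^i\,h_{r-2i}.$$
Suppose $2i<r\le R$. Then $\mathbb 1\{v\le w\}v^i$ is a sum of $J^{2i}$ members of $\Phi$, each of degree $i\le R-(r-2i)$. By Lemma 11, $\langle\mathbb 1\{v\le w\}v^ih_{r-2i}\rangle$ is negligible.

The only remaining term is $v^{r/2}\mathbb EG^r$, which is zero for odd $r$. This proves (5). Together with (P1) and (10), it proves Lemma 9, and hence Theorem 5. □

## Appendix D. Proof of Theorem 8

Take $\alpha=(N_0/M)^{1/5}$ and $S=S_M$ from Theorem 5. By averaging, some cyclic interval $\mathcal J$ of length $\lceil\alpha M\rceil$ contains at least $\alpha|S|$ points of $S$. Remove the user directions from $S\cap\mathcal J$ to obtain $S'$, and let $\mu$ be uniform on $S'$. For large $M$,
$$\alpha^2M/3\le|S'|\le\lceil\alpha M\rceil .$$

### D.1. Short codes

Consider a sequence of feasible points with $N\le N_0$ and $f_{\rm BM}=O(1)$. Write
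$$P_{\mathbf X}(\theta)-qP_\mu(\theta)=\sum_{|t|<M}d_t\,e^{j\pi t\sin\theta}.$$
Its grid mean is $d_0=1-q$, so
$$f_{\rm BM}\ge(1-q)^2. \tag{16}$$
In particular $q$ is bounded. Since $f_{\rm CP}\ge0$, all of part (a) follows once we show that $q\to0$.

If $I\ge2M$, then $f_{\rm BM}=\sum_t|d_t|^2$. Sampling on the orthogonal directions merges these coefficients at most in pairs. Hence
$$M\sum_k\big(\mu_{\mathbf X}(k)-q\mu(k)\big)^2\le2f_{\rm BM},$$
and this also holds when $I=M$. By Cauchy–Schwarz,
$$\mu_{\mathbf X}(E)=q\mu(E)+o(1)\qquad\text{whenever }|E|=o(M). \tag{17}$$

Let $\mathcal J_0=\{0,\dots,|\mathcal J|-1\}$, and consider the de la Vallée Poussin multiplier
$$k\mapsto\frac{|(k+\mathcal J_0)\cap(\mathcal J+\mathcal J_0)|}{|\mathcal J_0|}.$$
It takes values in $[0,1]$, equals $1$ on $\mathcal J$, and is supported on a set $\mathcal J'$ with at most $3|\mathcal J|$ elements. Its kernel is a product of two Dirichlet kernels divided by $|\mathcal J_0|$. By Cauchy–Schwarz, the mean modulus of this kernel is at most $\sqrt{|\mathcal J+\mathcal J_0|/|\mathcal J_0|}\le\sqrt2$. Applying the multiplier to $x_n$ therefore gives a function $y_n$ with $|y_n|\le\sqrt2$.

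Define $W$ by (4). Then $|W|\le\alpha^3M$ and $\mu(W)\le3\alpha$. Put $F_n=\sum_{k\in S'\setminus W}\hat x_n(k)\chi_k$, which lies in $\mathcal F(S,\alpha)$. By (17),
$$\frac1N\sum_n\|F_n\|^2=q+o(1),\qquad \frac1N\sum_n\|y_n-F_n\|^2\le\mu_{\mathbf X}(\mathcal J'\setminus S')+\mu_{\mathbf X}(W)=o(1).$$
The first identity gives $q\ge-o(1)$.

Suppose that $q\ge q_0>0$ along a subsequence. Since $\|F_n\|\le1$, a fraction at least $q_0/2-o(1)$ of the snapshots satisfy $\|F_n\|^2\ge q_0/2$. Among them we can choose one with $\|y_n-F_n\|=o(1)$. After multiplying both functions by $j$ if necessary, we have $\|\operatorname{Re}F_n\|^2\ge q_0/4$.

The laws of $\operatorname{Re}F_n$ and $\operatorname{Re}y_n$ then have a common weak limit point. It is supported on $[-\sqrt2,\sqrt2]$ and has second moment at least $q_0/4$. By Theorem 5, it is the law of $\sqrt VG$. But $\sqrt VG$ is bounded only if $V=0$ almost surely. This contradiction proves that $q\to0$.

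### D.2. Long codes

Let $N\ge M$. Choose an integer $n_0\in[\alpha N,\alpha N+|S'|)$ such that $|S'|$ divides $N-n_0$, and put $t=n_0/N\in[\alpha,3\alpha]$. Divide $N-n_0$ snapshots equally among the $\chi_k$, $k\in S'$. They contribute exactly $(1-t)P_\mu$, which vanishes at the users. Set $q=1-t$.

Write $\theta_l^{\rm u}=\bar\theta_{k_l}$, and put
$$F=\sum_{l=1}^L\sqrt{\frac{\Delta_l}{tM}}\,\chi_{k_l}.$$
For large $M$ we have $|F|\le1$. Draw the entries of the other $n_0$ snapshots independently on the unit circle, with $\mathbb Ex_n(m)=F(m)$. Let $P'$ be their contribution to the beampattern.

View $F$ and $x_n$ as column vectors, and put $P_0(\theta)=(t/M)|\mathbf a^H(\theta)F|^2$. This function equals $\Delta_l$ at user $l$. It is bounded by $(\sum_l\sqrt{\Delta_l})^2$ and has grid mean $\sum_l\Delta_l/M$. By the triangle inequality,
$$\big|\sqrt{P'(\theta)}-\sqrt{P_0(\theta)}\big|\le Z(\theta):=\Big(\frac1{MN}\sum_n|\mathbf a^H(\theta)(x_n-F)|^2\Big)^{1/2},$$
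where the sum runs over the $n_0$ random snapshots.

Each $\mathbf a^H(\theta)(x_n-F)$ is a sum of $M$ independent, centered, bounded variables, so its fourth absolute moment is $O(M^2)$. Hence $\mathbb EZ(\theta)^4=O(t^2)$, uniformly in $\theta$. The loss $f_{\rm BM}$ is the grid mean of $P'^2$, and $P'^2\le8P_0^2+8Z^4$. Therefore $\mathbb Ef_{\rm BM}=O(1/M+t^2)$. Also $P'(\theta_l^{\rm u})\to\Delta_l$ in probability for each user. The objective of (1) thus tends to zero in probability, which proves part (b). □
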